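# Swept comparators: Online learning against an action that moves only when a constraint pushes it

Claude

*Autonomous unpublished manuscript*

## Abstract

In Constrained Online Convex Optimization (COCO), regret is usually measured against a fixed action that satisfies every constraint. Such an action often does not exist. We propose a benchmark that always exists: its starting point is chosen in hindsight, and it moves to the nearest feasible point whenever a constraint excludes it. When "nearest" is Euclidean, a variant of the CLASP algorithm has $O(\sqrt T)$ regret against all these *swept comparators*, whatever their path length. It also reproduces their distances to the constraints up to a total squared error $O(\log T)$. We then determine the minimax regret for every norm and every smooth Bregman divergence in dimension at least three. Every non-Euclidean norm forces linear regret, even if the constraints have a common point. A Bregman divergence retains the Euclidean rates exactly when the graph of its generator lies on a quadric. For all other generators, entropy included, the regret is linear in general. With a common feasible point, it is $\Theta(T^{3/4})$ for convex losses and $\Theta(\sqrt T)$ for strongly convex ones.

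## 1 Introduction

In each round $t=1,\dots,T$, a learner picks $x_t$ in a convex set $\mathcal K\subset\mathbb R^n$. It then sees a convex loss $f_t$ and a convex constraint $g_t$, with feasible set $\mathcal K_t=\{x\in\mathcal K: g_t(x)\le0\}$. Its regret against a sequence $u=(u_t)$ and its squared violation are
$$\text{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \text{CCV}_{T,2}=\sum_{t=1}^T\big(g_t^+(x_t)\big)^2 .$$
Standard COCO takes $u$ to be a constant in $\bigcap_t\mathcal K_t$. We call the constraints *consistent* if this intersection is non-empty.

The CLASP algorithm of Ferreira, Xavier and Soares (2026) takes a gradient step and projects onto $\mathcal K_t$. Two features of that paper motivate this one. First, its support vector machine experiment has inconsistent constraints, so CLASP runs there with no benchmark to compare against. Second, its main tool, firm non-expansiveness, compares two arbitrary points, yet the analysis always keeps one of them fixed.

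Letting both points move suggests a benchmark. Given a cost $c(v,u)$ for moving from $u$ to $v$, call $u$ a **swept comparator** if
$$u_1\in\mathcal K,\qquad u_{t+1}\in\arg\min_{v\in\mathcal K_t}c(v,u_t).\tag{1}$$
We call each such step a *repair*. Like the learner, the comparator reacts to a constraint only after it is revealed. Every fixed feasible action is swept. Even with consistent constraints, the best swept comparator can beat all fixed feasible actions by $\Omega(T)$, for instance when a restrictive constraint arrives late.

*Can a learner compete with the best swept comparator, and how does the answer depend on the meaning of "nearest"?*

### 1.1 Related Work

**Consistent constraints.** Sinha and Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ linear violation. Sarkar and Chakrabartty (2026) obtain $O(\sqrt T)$ for both, and $O(\log T)$ under strong convexity, with polynomial dependence on the dimension. For the squared violation, CLASP gives regret $O(T^{\max\{\beta,1-\beta\}})$ with $\text{CCV}_{T,2}=O(T^{1-\beta})$, and $O(\log T)$ for both under strong convexity. All these results use a fixed comparator.

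**Moving comparators.** Supantha and Sinha (2025) drop consistency and obtain regret $O(\sqrt{(1+P)T})$ against feasible sequences of path length $P$. Swept comparators can have $P=\Omega(T)$, and then bounds of this form are vacuous. For strongly convex losses, the path-length rate is $\tilde O(T^{1/3}P^{2/3})$ (Baby and Wang, 2022).

The closest earlier result is by Hall and Willett (2015), who compete with the trajectories of known contractive dynamics. The regret of plain CLASP against Euclidean swept comparators follows from their argument. They do not treat violations, or lower bounds when contraction fails. Recursion (1) itself is the catching-up scheme for the sweeping process of Moreau (1977).

**Projections in other geometries.** In dimension at least three, nearest-point maps are all non-expansive only for Euclidean norms (Phelps, 1957). This does not settle our question, because the maps could contract some other metric, or a learner could succeed without any contraction. We exclude both possibilities using two classical rigidity theorems, due to Blaschke–Kakutani and to Pick–Berwald.

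### 1.2 Contributions

- **Euclidean repairs.** Without consistency and in any dimension, we obtain regret $LD\sqrt T$ and match every swept comparator's distances to the constraints up to total squared error $O(\log T)$ (Theorem 1).
- **A classification of repair rules.** For $n\ge3$, Theorems 2 and 3 give the minimax regret below. Each entry is tight up to constants and reads *convex / strongly convex*.

| Repair rule | Consistent constraints | General constraints |
|---|---|---|
| Inner-product norm, or Bregman with quadric generator | $\sqrt T$ / $\log T$ | $\sqrt T$ / $\log T$ |
| Any other smooth Bregman divergence | $T^{3/4}$ / $\sqrt T$ | $T$ / $T$ |
| Any other norm | $T$ / $T$ | $T$ / $T$ |

- **Lower bounds from chaotic repairs.** The lower bounds hold for all learners, even those that ignore violations. In the last two rows, suitable constraints magnify ever finer digits of the comparator's starting point. The entry $\sqrt T$ in the middle row also improves on the $\tilde O(T^{2/3})$ that path-length bounds give there.

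## 2 Preliminaries

**Projection operators.** For a non-empty closed convex set $S$, let $P_S$ be the Euclidean projection and $d_S$ the Euclidean distance. Firm non-expansiveness states that
$$\|P_Sx-P_Sy\|^2+\|(x-P_Sx)-(y-P_Sy)\|^2\le\|x-y\|^2.\tag{2}$$

**Repair rules.** A *norm repair* uses $c(v,u)=\|v-u\|_\circ$ for a norm $\|\cdot\|_\circ$. If the norm is not strictly convex, the comparator may choose among the minimizers in (1).

A *Bregman repair* uses
$$c(v,u)=B(v,u)=\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle .$$
The generator $\psi$ is $C^\infty$ near $\mathcal K$, with positive definite Hessian $H_x$. Write $|v|_x^2=H_x[v,v]$ and $C_x=\nabla^3\psi(x)$. The repair $y$ of $x$ onto $S\subset\mathcal K$ is characterized by
$$\langle\nabla\psi(x)-\nabla\psi(y),w-y\rangle\le0\quad\text{for all }w\in S.\tag{3}$$
Equivalently, $B(w,x)\ge B(w,y)+B(y,x)$ for all $w\in S$.

We call $\psi$ a **quadric** if some polynomial $Q$ on $\mathbb R^n\times\mathbb R$, of degree at most two, satisfies
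$$Q(x,\psi(x))=0\quad\text{and}\quad\partial_{n+1}Q(x,\psi(x))\ne0\qquad\text{on }\mathcal K.$$
Examples are positive definite quadratics, $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$. The entropy $\sum_i x_i\log x_i$ and the barrier $-\sum_i\log x_i$ are not quadrics.

**Assumptions.**

*Assumption 1.* The set $\mathcal K$ is compact and convex, with non-empty interior and diameter $D$. The horizon $T$ is known.

*Assumption 2.* The losses are convex, with subgradients of norm at most $L$ on $\mathcal K$. In the strongly convex case they are $m$-strongly convex, and $L\ge mD$.

*Assumption 3.* Each $g_t$ is convex and $L$-Lipschitz, and each $\mathcal K_t$ is non-empty.

Any non-empty closed convex $S\subset\mathcal K$ can occur as $\mathcal K_t$, by taking $g_t=Ld_S$. The minimax regret $\mathcal R_T$ is the smallest worst-case value of $\mathbb E\sup_u\text{Regret}_T(u)$ that a learner can guarantee, where $u$ ranges over swept comparators. Our upper bounds are deterministic. Our lower bounds allow randomized learners and use oblivious adversaries. Hidden constants may depend on $\mathcal K,L,m$ and the repair rule.

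## 3 The CLASP-H algorithm

For Euclidean repairs, we compare violations through
$$\Delta_T(u)=\sum_{t=1}^T\big(d_{\mathcal K_t}(x_t)-d_{\mathcal K_t}(u_t)\big)^2 .$$
Since $g_t^+\le Ld_{\mathcal K_t}$ on $\mathcal K$, we have
$$\sqrt{\text{CCV}_{T,2}}\le L\Big(\sum_t d_{\mathcal K_t}(u_t)^2\Big)^{1/2}+L\sqrt{\Delta_T(u)}.$$

CLASP sets $\widehat x_{t+1}=x_t-\eta_t\nabla f_t(x_t)$ and $x_{t+1}=P_{\mathcal K_t}(\widehat x_{t+1})$. For a swept $u$, define
$$e_t(u)=\|(\widehat x_{t+1}-x_{t+1})-(u_t-u_{t+1})\|.$$
By (2), this quantity lowers the regret against $u$, and the saving can pay for a smaller step size. The learner does not know $u$, but one reference sequence $v$ estimates the saving for all $u$ at once.

> **Algorithm 1: CLASP-H (CLASP with halving)**
>
> Choose $x_1=v_1\in\mathcal K$. Set $\eta=D/(L\sqrt T)$ and $A=0$. For $t=1,\dots,T$:
> 1. Play $x_t$ and observe $f_t,g_t$.
> 2. Set $x_{t+1}=P_{\mathcal K_t}(x_t-\eta\nabla f_t(x_t))$ and $v_{t+1}=P_{\mathcal K_t}(v_t)$.
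> 3. Add $e_t(v)^2$ to $A$. If $A\ge9D^2$, halve $\eta$ and reset $A$ to $0$.

The geometric schedule is related to the exponential multiplier of Sinha and Vaze (2024).

## 4 Bounding the regret

We use six lemmas, all proved in the Appendix. The first three give upper bounds.

**Lemma 1.** *For CLASP with any positive step sizes and any Euclidean swept comparators $u,v$,*
$$e_t(u)^2+2\eta_t\langle\nabla f_t(x_t),x_t-u_t\rangle\le\|x_t-u_t\|^2-\|x_{t+1}-u_{t+1}\|^2+\eta_t^2L^2,\tag{4}$$
$$|d_{\mathcal K_t}(x_t)-d_{\mathcal K_t}(u_t)|\le e_t(u)+\eta_tL,\qquad \sum_t\big(e_t(u)-e_t(v)\big)^2\le D^2.\tag{5}$$

When repairs are unique, write $u_t(a)$ for the swept comparator that starts at $a$.

**Lemma 2.** *For a Bregman repair, the maps $a\mapsto u_t(a)$, $t\le T$, are $\kappa$-Lipschitz. If $\psi$ is a quadric, one can take $\kappa=O(1)$. For any $\psi$, if the constraints are consistent, one can take $\kappa=e^{O(\sqrt T)}$.*

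**Lemma 3.** *If these maps are $\kappa$-Lipschitz for a known $\kappa\ge1$, then $\mathcal R_T=O\big(LD\sqrt{nT(1+\log\kappa)}\big)$. For strongly convex losses, $\mathcal R_T\le(L^2/m)\,n\log(3\kappa T)+LD$.*

For lower bounds, fix a cube $\mathcal Q=z+[-r,r]^n$ with $z+[-2r,2r]^n\subset\mathcal K$. A *word* is a finite list of non-empty closed convex subsets of $\mathcal Q$. It acts on a point by successive repairs.

Two words $W_+,W_-$ **shatter to depth $k$ with margin $\gamma>0$** if there is an affine function $s$, with unit gradient, having the following property. For every $\sigma\in\{\pm1\}^k$ there are $p_1,\dots,p_k\in\mathcal Q$ such that $\sigma_js(p_j)\ge\gamma$ for all $j$, and $W_{\sigma_j}$ takes $p_j$ to $p_{j+1}$ for $j<k$.

**Lemma 4.** *Suppose two words of length at most $\ell$ shatter to depth $k$ with margin $\gamma$, and let $q\ge1$ be an integer with $k(\ell+q)\le T$. Then $\mathcal R_T\ge L\gamma k\sqrt{q/3}$ for convex losses. If $q\ge40r^2/\gamma^2$, then $\mathcal R_T\ge mr^2k/2$ for strongly convex losses. If every set in the words contains $z$, both bounds hold for consistent constraints.*

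**Lemma 5.** *Let $n\ge3$, and suppose $\|\cdot\|_\circ$ does not come from an inner product. Then two fixed words, all of whose sets contain $z$, shatter to every depth with a fixed margin.*

**Lemma 6.** *Let $n\ge3$, and suppose $\psi$ is not a quadric. For a suitable cube $\mathcal Q$ and some $\gamma>0$:*

*(a) two fixed words shatter to every depth with margin $\gamma$;*

*(b) for every large $k$, two words of length $O(k)$, all of whose sets contain $z$, shatter to depth $k$ with margin $\gamma$.*

The lengths in (b) explain the intermediate rates. A common feasible point gives the comparator a bounded budget of squared movement. A magnifying loop run in $\ell$ small steps spends $O(1/\ell)$ of it, so order $\sqrt T$ loops fit into $T$ rounds.

## 5 Analysis of the repair rules

**Euclidean repairs.** The bounds here are independent of the dimension and do not require consistency.

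**Theorem 1.** *For convex losses and every Euclidean swept comparator $u$, CLASP-H achieves*
$$\text{Regret}_T(u)\le LD\sqrt T,\qquad\Delta_T(u)\le D^2(34+13\log_2T).$$
*For strongly convex losses, CLASP with $\eta_t=1/(mt)$ achieves $\text{Regret}_T(u)=O(\log T)$ and $\Delta_T(u)=O(\log T)$.*

*Proof.* Split the rounds into epochs $0,\dots,J$, where epoch $j$ uses the step size $\bar\eta_j=2^{-j}D/(L\sqrt T)$. The first $J$ epochs end with a halving, and the last may be empty. By (4) and convexity, an epoch $I_j$ contributes regret at most
$$\frac{D^2-\sum_{t\in I_j}e_t(u)^2}{2\bar\eta_j}+\frac{\bar\eta_jL^2|I_j|}2 .$$
For $j<J$ we have $\sum_{I_j}e_t(v)^2\ge9D^2$. Then (5) and Minkowski's inequality give $\sum_{I_j}e_t(u)^2\ge4D^2$. Therefore
$$\text{Regret}_T(u)\le\frac{D^2}{2\bar\eta_0}\big(2^J-3(2^J-1)\big)+\frac{\bar\eta_0L^2T}2\le LD\sqrt T .$$

Next we count the epochs. Summing (4) for $v$ over an epoch $j<J$ gives
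$$9D^2\le D^2+T(2\bar\eta_jLD+\bar\eta_j^2L^2)\le D^2(2+2^{1-j}\sqrt T).$$
Hence $2^{j+1}\le\sqrt T$, so $J\le\frac12\log_2T$. By (2), $e_t(v)\le\|\widehat x_{t+1}-v_t\|\le2D$, so each epoch adds at most $13D^2$ to $\sum_te_t(v)^2$. Using (5) and $\sum_t\eta_t^2L^2\le D^2$,
$$\sqrt{\Delta_T(u)}\le D\sqrt{13(J+1)}+2D.$$
Squaring gives the stated bound.

For strongly convex losses, put $a_t=\|x_t-u_t\|^2$. Inequality (4) gives
$$f_t(x_t)-f_t(u_t)\le\frac{m(t-1)}2a_t-\frac{mt}2a_{t+1}+\frac{L^2}{2mt},$$
which sums to $O(\log T)$. It also gives $\sum_te_t(u)^2\le D^2+\sum_t(2LD\eta_t+L^2\eta_t^2)=O(\log T)$. Now (5) bounds $\Delta_T(u)$. ∎

**Other repairs.** We use the trivial bound $\mathcal R_T\le LDT$. We also use the classical lower bounds $\Omega(\sqrt T)$ and $\Omega(\log T)$ for convex and strongly convex losses, which already hold when all $\mathcal K_t=\mathcal K$ (Abernethy et al., 2008).

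**Theorem 2 (Norms).** *Let $n\ge3$. If $\|\cdot\|_\circ$ comes from an inner product, then $\mathcal R_T=\Theta(\sqrt T)$ for convex losses and $\Theta(\log T)$ for strongly convex losses. Otherwise $\mathcal R_T=\Theta(T)$ for both classes, even with consistent constraints.*

*Proof.* In the first case, apply Theorem 1 in that inner product. In the second, combine Lemmas 4 and 5 with constant $q$ and $k=\Theta(T)$. ∎

**Theorem 3 (Bregman divergences).** *Let $n\ge3$.*

1. *If $\psi$ is a quadric, then $\mathcal R_T=\Theta(\sqrt T)$ for convex losses and $\Theta(\log T)$ for strongly convex losses, with or without consistency.*
2. *If $\psi$ is not a quadric and the constraints are consistent, these rates are $\Theta(T^{3/4})$ and $\Theta(\sqrt T)$.*
3. *If $\psi$ is not a quadric and the constraints are general, both rates are $\Theta(T)$.*

*Proof.* Lemmas 2 and 3 give the upper bounds in parts 1 and 2. Lemmas 4 and 6(a), with constant $q$, give part 3.

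For the lower bounds in part 2, let the words in Lemma 6(b) have length at most $c_1k$. Take $q=k=\lfloor\sqrt{T/(c_1+1)}\rfloor$. Lemma 4 gives $\Omega(k^{3/2})=\Omega(T^{3/4})$ for convex losses and $\Omega(k)=\Omega(\sqrt T)$ for strongly convex losses. ∎

## 6 Extensions

**CLASP in other norms.** The squared-penalty guarantee of CLASP fails for every strictly convex non-Euclidean norm when $n\ge3$. With zero losses, CLASP with projections in that norm produces a swept sequence. Apply Lemma 5 with alternating signs and $g_t=Ld_{\mathcal K_t}$. From a suitable starting point, the iterate travels at least $2\gamma$ during each word of bounded length. Each step is comparable to $d_{\mathcal K_t}(x_t)$, so $\text{CCV}_{T,2}=\Omega(T)$ although the constraints are consistent.

**The plane.** Theorem 2 needs $n\ge3$. In a strictly convex normed plane, all nearest-point maps onto convex sets are non-expansive in one auxiliary norm (Karlovitz, 1972). Lemma 3 then gives the Euclidean rates.

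## 7 Conclusions

Swept comparators give COCO a benchmark that needs neither a common feasible point nor a path-length bound. With Euclidean repairs, the stronger benchmark costs nothing in the order of the regret. Among norms and smooth Bregman divergences in dimension at least three, only inner products and quadrics share this property.

Three questions remain open here. Our upper bounds for non-quadratic generators use exponentially many experts and control only regret. We do not classify Bregman repairs in the plane. We also prove no lower bound on $\Delta_T$.

## A Appendix

### A.1 Proof of Lemma 1

Apply (2) to $\widehat x_{t+1}$ and $u_t$, and expand $\|\widehat x_{t+1}-u_t\|^2$. This gives (4).

The reverse triangle inequality gives $|d_{\mathcal K_t}(\widehat x_{t+1})-d_{\mathcal K_t}(u_t)|\le e_t(u)$. Since $d_{\mathcal K_t}$ is 1-Lipschitz, the first part of (5) follows. Finally, (2) applied to $u_t,v_t$ gives
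$$\big(e_t(u)-e_t(v)\big)^2\le\|(u_t-u_{t+1})-(v_t-v_{t+1})\|^2\le\|u_t-v_t\|^2-\|u_{t+1}-v_{t+1}\|^2,$$
which telescopes. ∎

### A.2 Proof of Lemma 2

Let $y_1,y_2$ be the repairs of $x_1,x_2$ onto one set. Adding two instances of (3) gives
$$\langle\nabla\psi(y_1)-\nabla\psi(y_2),y_1-y_2\rangle\le\langle\nabla\psi(x_1)-\nabla\psi(x_2),y_1-y_2\rangle .$$
Thus repairs are Lipschitz.

Let $x(\cdot)$ be a Lipschitz curve and $y(\cdot)$ its repair. At almost every parameter, the last display yields $|y'|_y^2\le H_x[x',y']\le|x'|_x|y'|_x$. So either $y'=0$, or
$$|y'|_y\le\varrho\,|x'|_x,\qquad\text{where }\varrho=|y'|_x/|y'|_y.\tag{6}$$
Moreover, the left side of (3), as $w$ runs along the curve $y(\cdot)$, is maximal at the current parameter. Hence
$$\langle\nabla\psi(x),y'\rangle=\langle\nabla\psi(y),y'\rangle.\tag{7}$$

Move the starting point $a$ along a segment and apply (6) in each round. It suffices to bound the product of the factors $\varrho$.

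*Quadrics.* Choose the sign of $Q$ so that $\mu(x)=\partial_{n+1}Q(x,\psi(x))>0$. Differentiating $Q(x,\psi(x))=0$ twice in direction $v$ gives
$$\mu(x)|v|_x^2=-\nabla^2Q[\tilde v,\tilde v],\qquad\tilde v=(v,\langle\nabla\psi(x),v\rangle).$$
The form $\nabla^2Q$ is constant, so (7) gives $\varrho=\sqrt{\mu(y)/\mu(x)}$. The product telescopes and is bounded.

*Consistent constraints.* Smoothness gives $\varrho\le e^{O(\|x-y\|)}$. For $w\in\bigcap_t\mathcal K_t$, (3) gives $\sum_tB(u_{t+1},u_t)\le B(w,u_1)$. Hence $\sum_t\|u_{t+1}-u_t\|^2=O(1)$ and $\sum_t\|u_{t+1}-u_t\|=O(\sqrt T)$. The product is $e^{O(\sqrt T)}$. ∎

### A.3 Proof of Lemma 3

We use two standard guarantees for exponential weights over $N$ experts (Cesa-Bianchi and Lugosi, 2006). The regret is $O(G\sqrt{T\log N})$ for linear losses bounded by $G$, and at most $\alpha^{-1}\log N$ for $\alpha$-exp-concave losses. Note that $u_t(a)$ is known before round $t$.

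Strongly convex losses are $(m/L^2)$-exp-concave. Take as experts the sequences $u_t(a)$, with $a$ in a $D/(\kappa T)$-net of size at most $(3\kappa T)^n$. Approximating by the net costs at most $LD$, which gives the second bound.

For convex losses we use chaining. Let $\pi_0$ map $\mathcal K$ to a single point of $\mathcal K$. For $1\le j\le J=\lceil\log_2T\rceil$, let $\pi_j$ map each point to a nearest point of a $2^{-j}D/\kappa$-net of size at most $(3\cdot2^j\kappa)^n$. Then $\|u_t(\pi_ja)-u_t(a)\|\le2^{-j}D$ for all $j\ge0$.

At level $j$, run exponential weights over the pairs $(\pi_ja,\pi_{j-1}a)$. Such a pair predicts $u_t(\pi_ja)-u_t(\pi_{j-1}a)$, a vector of norm at most $3\cdot2^{-j}D$. Let $w_t$ be $u_t(\pi_0a)$ plus the weighted averages from all levels, and play $x_t=P_{\mathcal K}(w_t)$.

Following Cutkosky and Orabona (2018), give every level the linear loss $h_t=\nabla f_t(x_t)+L\nu_t$. Here $\nu_t$ is the unit vector along $w_t-x_t$, or zero if $w_t=x_t$. For $u\in\mathcal K$ we have $\langle\nu_t,x_t-u\rangle\ge0$, and so
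$$f_t(x_t)-f_t(u)\le\langle\nabla f_t(x_t),x_t-u\rangle\le\langle h_t,w_t-u\rangle .$$
Since $\|h_t\|\le2L$, summing over rounds and levels bounds the regret by
$$2LD+\sum_{j=1}^JO\Big(2^{-j}LD\sqrt{nT(j+\log\kappa)}\Big)=O\Big(LD\sqrt{nT(1+\log\kappa)}\Big).\qquad∎$$

### A.4 Proof of Lemma 4

Use $k$ blocks. Block $j$ has $q$ *waiting rounds* with $\mathcal K_t=\mathcal K$, followed by the word $W_{\sigma_j}$, padded to length $\ell$ with copies of $\mathcal K$. Any remaining rounds also have $\mathcal K_t=\mathcal K$. For each $\sigma$, fix a swept comparator $u$ in $\mathcal Q$ that sits at $p_j$ during the waiting rounds of block $j$.

*Convex losses.* We follow the block argument of Ben-David et al. (2009). In waiting rounds let $f_t=-L\epsilon_ts$, with independent uniform signs $\epsilon_t$. In other rounds let $f_t=0$. Let $S_j$ be the sum of the signs in block $j$, and let $\sigma_j$ be its sign, with ties set to $+1$.

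The learner has expected loss zero. The comparator has loss at most $-L\gamma\sum_j|S_j|$, and $\mathbb E|S_j|\ge\sqrt{q/3}$.

*Strongly convex losses.* Draw $\sigma$ uniformly. In every round draw a fresh vertex $y_t$ of $z+[-2r,2r]^n$, with independent coordinates and mean $u_t$. Set $f_t(x)=\frac m2\|x-y_t\|^2$.

Reveal $\sigma_j$ at the end of the $j$th waiting period. Let $Z_t$ be the data revealed before round $t$, and let $\bar u_t=\mathbb E[u_t\mid Z_t]$. Then
$$\mathbb E[f_t(x_t)-f_t(u_t)]=\tfrac m2\,\mathbb E\|x_t-u_t\|^2\ge\tfrac m2\,\mathbb E\|\bar u_t-u_t\|^2.$$
The coordinates of $y_t$ are Bernoulli variables with parameters in $[1/4,3/4]$. Compare their law with the product law of mean $\bar u_t$, using $\mathrm{KL}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. This bounds the mutual information:
$$I(\sigma;y_t\mid Z_t)\le\mathbb E\|u_t-\bar u_t\|^2/(3r^2).$$

By Chebyshev's inequality, the sign of the average of $s(y_t)$ over the $j$th waiting period differs from $\sigma_j$ with probability at most $4r^2/(q\gamma^2)\le1/10$. By Fano's inequality, revealing $\sigma_j$ then adds at most $\frac12\log2$ of information.

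All the data together determine $\sigma$, whose entropy is $k\log2$. The chain rule therefore gives $\sum_tI(\sigma;y_t\mid Z_t)\ge\frac k2\log2$. The expected regret is at least $\frac34(\log2)\,mr^2k\ge mr^2k/2$. ∎

### A.5 Proof of Lemma 5

Translate so that $z=0$. We first build words in $\mathbb R^n$ and rescale at the end. In this proof "unit" refers to $\|\cdot\|_\circ$, and $\|\cdot\|_*$ is its dual norm.

**Products of repairs are unbounded.** If $\|a\|_*=\|w\|_\circ=\langle a,w\rangle=1$, then $P_{a,w}x=x-\langle a,x\rangle w$ is a repair onto $a^\perp$.

Suppose all finite products $G$ of these maps, including the identity, are uniformly bounded. As in Rota and Strang (1960), $N(x)=\sup_G\|Gx\|_\circ$ is then a norm in which each $P_{a,w}$ is a contraction.

The Blaschke–Kakutani theorem (see James, 1947) states that if $n\ge3$ and every hyperplane through the origin is the range of a linear projection of norm one, then the norm comes from an inner product. So we may choose coordinates in which $N$ is Euclidean.

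Each $P_{a,w}$ is now an orthogonal projection, so $w$ is parallel to $a$. These vectors $w$ are exactly the subgradients of $\|\cdot\|_*$ at $a$. Thus $\|\cdot\|_*$ has a radial gradient away from the origin and is constant on spheres. This contradicts the hypothesis. Hence there is a unit vector $e$ with $\sup_G\|Ge\|_\circ=\infty$.

**Transport and amplification.** Let $b,b'$ be unit vectors with $\|b-b'\|_\circ\le1/2$. A nearest point $\theta b'$ to $b$ on $\mathbb Rb'$ satisfies $|\theta|\ge1/2$ and $|\theta-1|\le1$, so $\theta\ge1/2$. By homogeneity, $tb\mapsto\theta tb'$ is a repair for every real $t$.

The unit sphere is compact and connected. So for any unit $b,b'$, some word of lines through $0$ acts as $tb\mapsto\theta tb'$, with $\theta$ bounded below by a positive constant. Composing such a word with a large $G$ gives a word that acts as $te\mapsto\lambda te$ with $\lambda\ge2$.

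**Subtracting a constant.** Choose a unit $w\ne e$ with $\|w-e\|_\circ\le1/2$. Choose $a$ with $\|a\|_*=\langle a,w\rangle=1$, so that $\langle a,e\rangle\ge1/2$. For $t\in[1,2]$, a repair onto $\{x:\langle a,x\rangle\le1/4\}$ sends $te$ to
$$\zeta(t)=tb+w/4,\qquad\text{where }b=e-\langle a,e\rangle w\ne0 .$$

Fix $t_0\in[1,2]$. Since $\langle a,b\rangle=0$ and $\langle a,\zeta(t_0)\rangle=1/4$, the vectors $b$ and $\zeta(t_0)$ are independent. By the Hahn–Banach theorem, some $P_{a',w'}$ has kernel $\mathbb R\zeta(t_0)$. It sends $\zeta(t)$ to $(t-t_0)b''$ with $b''\ne0$. After transport and amplification, we obtain a word acting as
$$te\mapsto\Lambda(t-t_0)e\quad\text{for }t\in[1,2],\qquad\text{with }\Lambda\ge8.$$

**Shattering.** Let $W_-$ use $t_0=1$, and let $W_+$ use $t_0=7/4$. They map $[1,5/4]e$ and $[7/4,2]e$, respectively, onto sets containing $[1,2]e$. Choosing preimages backwards realizes every sign sequence, with $s(x)=\langle e,x-\frac32e\rangle/\|e\|$ and $\gamma=\|e\|/4$.

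All the sets contain $0$, and all intermediate points lie in a fixed bounded region. Scale the construction so that this region lies in $\mathcal Q$, and intersect each set with $\mathcal Q$. The chosen points remain nearest points. ∎

### A.6 Proof of Lemma 6

**Step 1: a point of asymmetry.** We claim that at some interior point $z$ there are $H_z$-orthonormal vectors $e_1,e_2,e_3$ with
$$\Gamma=C_z[e_3,e_2,e_2]-C_z[e_3,e_1,e_1]>0.\tag{8}$$
This is a form of the Pick–Berwald theorem (see Nomizu and Sasaki, 1994). We include a proof.

Suppose the claim fails, and fix an interior point. Orthogonality and unit length refer to $H$ at that point. For $\theta\neq0$, the quadratic form $C[\theta,\cdot,\cdot]$ on $\theta^\perp$ has equal eigenvalues. So $C[\theta,v,v]=\omega(\theta)$ for all unit $v\perp\theta$, for some function $\omega$. This function is linear on each hyperplane $v^\perp$. As $n\ge3$, any two vectors lie in such a hyperplane, so $\omega$ is linear.

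The cubic $C[v,v,v]-3\omega(v)H[v,v]$ has zero derivative along the unit sphere. It is odd, so it vanishes. Writing partial derivatives of $\psi$ as subscripts,
$$\psi_{ijk}=\omega_i\psi_{jk}+\omega_j\psi_{ik}+\omega_k\psi_{ij}.$$
Contracting with $H^{-1}$ gives $\partial_k\log\det H=(n+2)\omega_k$. Hence the partial derivatives of $\mu=(\det H)^{-1/(n+2)}$ satisfy
$$\mu\psi_{ijk}+\mu_i\psi_{jk}+\mu_j\psi_{ik}+\mu_k\psi_{ij}=0.\tag{9}$$

Differentiate (9) in direction $l$ and antisymmetrize in $k,l$. This gives
$$\mu_{il}\psi_{jk}+\mu_{jl}\psi_{ik}=\mu_{ik}\psi_{jl}+\mu_{jk}\psi_{il}.$$
Contracting over $j,k$ gives $\mu_{il}=\alpha\psi_{il}$ for a smooth function $\alpha$. Symmetry of the third derivatives of $\mu$ gives $\alpha_k\psi_{ij}=\alpha_j\psi_{ik}$. Contracting again shows that $\alpha$ is constant.

So $\mu=\alpha\psi+\beta$ with $\beta$ affine. The third derivatives of $F=\frac\alpha2\psi^2+\beta\psi$ equal the left side of (9), so $F$ is a polynomial of degree at most two. Then
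$$Q(x,y)=\tfrac\alpha2y^2+\beta(x)y-F(x)$$
vanishes on the graph of $\psi$, where $\partial_yQ=\mu>0$. Thus $\psi$ is a quadric, a contradiction.

Fix $z$ as in (8), centre $\mathcal Q$ there, and translate so that $z=0$.

**Step 2: slowly moving flats.** Let $F_\tau=b_\tau+A_\tau\mathbb R^d$, $\tau\in[0,1]$, be a smooth family of affine flats, with each $A_\tau$ injective. A *trajectory* is a path $u(\tau)\in F_\tau\cap\operatorname{int}\mathcal Q$ whose velocity is $H_u$-orthogonal to $F_\tau$. In the coordinates $u=b_\tau+A_\tau\xi$, this is the smooth differential equation
$$A_\tau^\top H_u\big(\dot b_\tau+\dot A_\tau\xi+A_\tau\dot\xi\big)=0.$$
Near a given trajectory, its flow defines a local diffeomorphism $\Phi$ from $F_0$ to $F_1$.

By (3) and the implicit function theorem, for $\tau'$ close to $\tau$ the repair onto $F_{\tau'}\cap\mathcal Q$ is the smooth solution $\xi'$ of
$$A_{\tau'}^\top\big(\nabla\psi(b_{\tau'}+A_{\tau'}\xi')-\nabla\psi(b_\tau+A_\tau\xi)\big)=0 .$$
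Differentiating at $\tau'=\tau$ recovers the differential equation. So the repair is an Euler step up to an error $O(|\tau'-\tau|^2)$. By Gronwall's inequality, the word $(F_{i/\ell}\cap\mathcal Q)_{i=1}^\ell$ approximates $\Phi$ within $O(1/\ell)$, uniformly near the starting point.

Let $w(\tau)$ be a non-zero tangent vector to $F_\tau$, transported by the flow. Differentiate the identity $H_u[\dot u,a]=0$, for $a$ tangent to $F_\tau$, with respect to the starting point. This gives $C_u[w,\dot u,a]+H_u[\dot w,a]=0$. Taking $a=w$,
$$\frac d{d\tau}|w|_u^2=C_u[\dot u,w,w]+2H_u[\dot w,w]=-C_u[\dot u,w,w].\tag{10}$$

**Step 3: an expanding loop.** Let $E(u)=B(0,u)$, so that $\nabla E(u)=H_uu$. For small $\varepsilon$, the level set $\Sigma=\{E=\varepsilon^2/2\}$ is a smooth radial graph inside $\operatorname{int}\mathcal Q$. As $\varepsilon\to0$, the surface $\varepsilon^{-1}\Sigma$ converges in $C^1$ to the $H_0$-unit sphere.

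A *frame* is a pair $(u,v)$ with $u\in\operatorname{int}\mathcal Q$ and $|v|_u=1$. We treat the two parts of the lemma together.

- For (a), the flat of the frame is the line $u+\mathbb Rv$.
- For (b), we also require $u\in\Sigma$ and $H_u[u,v]=0$. The flat is the plane $\operatorname{span}(u,v)$, which contains $0$.

A *route* is a continuous, piecewise smooth path of frames with $H_u[\dot u,v]=0$. Its base point is a trajectory for its flats. In case (b) this uses $H_u[\dot u,u]=0$, which holds because $u$ stays in $\Sigma$.

In case (b), every trajectory conserves $E$, so the flow keeps vectors tangent to $\Sigma$. In both cases, therefore, the flow carries $v(0)$ to positive multiples of $v(\tau)$. By (10), it sends $v(0)$ to $\lambda v(1)$, where
$$\log\lambda=-\frac12\int C_u[\dot u,v,v]\,d\tau.\tag{11}$$

Any two frames are joined by a route. If their base points differ, join them by a regular path, inside $\Sigma$ in case (b). Along it, choose a smooth unit field $v$ that is $H_u$-orthogonal to $\dot u$, and also to $u$ in case (b). Rotate $v$ as needed at the ends, keeping $u$ fixed. Both operations are possible because $n\ge3$. Rotations contribute nothing to (11).

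Now consider the following closed route, which is valid in both cases.

1. Travel in $\Sigma\cap\operatorname{span}(e_2,e_3)$ from the ray of $-e_3$ to the ray of $e_3$. Take $v=e_1+O(\varepsilon)$ to be $H_u$-orthogonal to that plane.
2. Rotate $v$, and return in $\Sigma\cap\operatorname{span}(e_1,e_3)$, now with $v=e_2+O(\varepsilon)$ orthogonal to this plane.
3. Rotate back to the initial frame.

The two arcs have length $O(\varepsilon)$ and displacements $\pm2\varepsilon e_3+o(\varepsilon)$. By (8) and (11),
$$\log\lambda=\varepsilon\Gamma+o(\varepsilon).$$
Fix $\varepsilon$ so small that $\lambda>1$. Call the initial frame $(u_0,v_0)$, its flat $F_*$, and the flow map of this loop $\Phi$.

**Step 4: shattering.** We build a topological horseshoe (cf. Kennedy and Yorke, 2001).

Let $s(u)=\langle v_0,u-u_0\rangle/\|v_0\|$. Let $\mathcal C$ be the line $F_*$ in case (a), and the curve $F_*\cap\Sigma$ in case (b). Near $u_0$, the function $s$ is a coordinate on $\mathcal C$. In case (b), $(s,E)$ is a chart on $F_*$ near $u_0$.

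On $\mathcal C$, the map $\Phi$ acts as a function $\phi(s)$ with $\phi(0)=0$ and $\phi'(0)=\lambda>1$. Choose $\delta>0$ so that the arc $|s|\le3\delta$ lies in the chart and in the domain of $\Phi$, with $\phi'>1$ there.

For $\sigma=\pm1$, take a route to $(u_0,v_0)$ from a frame with flat $F_*$ based at the point $s=\sigma\delta/2$ of $\mathcal C$. Its flow map $X_\sigma$ is a local diffeomorphism of $\mathcal C$ that sends this point to $u_0$.

The intervals $\phi^{-N}([-2\delta,2\delta])$ shrink to $0$ as $N\to\infty$. So for a large fixed $N$, the map $\Psi_\sigma=\Phi^N\circ X_\sigma$ sends a closed interval
$$I_\sigma\subset\{\delta/4\le\sigma s\le\delta\}$$
diffeomorphically onto $[-2\delta,2\delta]$.

Discretize each smooth piece of these routes into $\ell$ steps. By Step 2, this gives words $W_\sigma$ of length $O(\ell)$. They act continuously, end in $F_*$, and approximate $\Psi_\sigma$ within $O(1/\ell)$ on a fixed neighbourhood of $I_\sigma$ in $F_*$.

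*Case (a).* Fix a large $\ell$. By the intermediate value theorem, $W_\sigma(I_\sigma)\supset[-\delta,\delta]\supset I_+\cup I_-$. Choosing preimages backwards shatters to every depth with margin $\delta/4$.

*Case (b).* In the chart, let
$$R_\sigma=\{s\in I_\sigma,\ |E-\varepsilon^2/2|\le h\}.$$
For a small fixed $h>0$ and all large $\ell$, the word $W_\sigma$ has three properties on $R_\sigma$:

- It maps $R_\sigma$ into the chart.
- It sends one of the two sides on which $s$ is extreme into $\{s\le-\delta\}$, and the other into $\{s\ge\delta\}$.
- It changes $E$ by at most $c_0/\ell$ for a constant $c_0$, because $\Psi_\sigma$ conserves $E$.

Call a path in the chart *crossing* if $s$ takes both values $\pm\delta$ on it. A crossing path with $|E-\varepsilon^2/2|\le h$ has a subpath in $R_\sigma$ that joins those two sides. The image of this subpath under $W_\sigma$ is again crossing.

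Given $\sigma_1,\dots,\sigma_k$, start from the arc $|s|\le\delta$ of $\mathcal C$ and repeat this operation. It can be repeated $k$ times as long as $kc_0/\ell\le h$. We obtain nested non-empty intervals of starting points. Any point of the last interval has successive images $p_j\in R_{\sigma_j}$, so $\sigma_js(p_j)\ge\delta/4$. Taking $\ell=\lceil kc_0/h\rceil$ proves (b). ∎
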